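# The Width of Slow Stepsize Windows for Logistic Regression with Large Stepsize Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, gradient descent for the logistic loss with a large constant stepsize $\eta$ oscillates for some time $\tau$ before it stabilizes. In two dimensions $\tau$ is bounded independently of $\eta$. In higher dimensions it is not, but the known counterexamples tailor the dataset to the stepsize. We ask how wide an interval of stepsizes one dataset can spoil. Call $\eta$ slow if $\tau>4n/\gamma^2$, where $n$ is the sample size and $\gamma$ the margin. For fixed large $n$ and $\gamma\le1/10$, we show that the widest interval of slow stepsizes near $\eta$ has relative width $(\log\eta)^{-\kappa_*+o(1)}$, where $0<\kappa_*\le2^{-\Omega(n)}$. The upper bound is uniform over datasets and dimensions, and comes from running gradient descent over the field of transseries. For the lower bound, we build data on which gradient descent runs Newton's method to cancel its own stepsize. In particular, $\mathcal O(\log\log H)$ points with constant margin can force $\tau=\Omega(\sqrt{\log H})$ for every $\eta\in[H,2H]$.

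## 1 Introduction

Gradient descent (GD) is often run with stepsizes too large for the loss to decrease at every step (Cohen et al., 2021). Logistic regression on separable data is one of the few problems where this regime can be analyzed in detail. After absorbing the labels into the inputs $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$, the objective and the algorithm are
$$F(\mathbf w)=\frac1n\sum_{i=1}^n\log\big(1+e^{-\langle \mathbf w,\mathbf x_i\rangle}\big),\qquad \mathbf w_{t+1}=\mathbf w_t-\eta\nabla F(\mathbf w_t),\qquad \mathbf w_0=\mathbf 0 .$$

**Assumption 1.1.** (a) $\|\mathbf x_i\|\le1$ for all $i$. (b) Some unit vector $\mathbf w_*$ has $\langle \mathbf w_*,\mathbf x_i\rangle\ge\gamma>0$ for all $i$.

The *transition time* is $\tau(\eta)=\min\{t\ge0:F(\mathbf w_t)\le1/(8\eta)\}$. From that time on the loss never increases (Wu et al., 2024). A bound on $\tau$ that is free of $\eta$ therefore gives any accuracy in a fixed number of steps.

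Crawshaw and Liu (2026) proved such a bound for $d=2$ and conjectured one for all $d$. Wen et al. (2026) and Musat and Boumal (2026) refuted the conjecture with datasets chosen as a function of $\eta$. Conversely, $\tau=\mathcal O(n/\gamma^2)$ once $\eta$ passes a threshold chosen as a function of the dataset (Musat and Boumal, 2026). These results leave open how accurately an adversary must know the stepsize:

> *How wide an interval of stepsizes can a single dataset make slow?*

We call $\eta$ *slow* if $\tau(\eta)>4n/\gamma^2$. A *window at $H$ of width $\rho$* is an interval $(H,(1+\rho)H)$, and an *octave* is a window of width $1$. For fixed $n$ and $\gamma$, define
$$\omega(H)=\sup\{\rho\in[0,1]:\text{for some dataset satisfying Assumption 1.1, every }\eta\in(H,(1+\rho)H)\text{ is slow}\}.$$
We prove that, for $\gamma\le1/10$ and $n$ above a universal constant,
$$\omega(H)=(\log H)^{-\kappa_*+o(1)}\quad\text{as }H\to\infty,\qquad\text{where }0<\kappa_*(n,\gamma)\le2^{-\Omega(n)}.\tag{1}$$
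So slow windows shrink, uniformly over all data, but they do so very slowly. An entire octave can still be slow when $\eta$ is triply exponential in $n$.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $p(z)=1/(1+e^z)$. Constants in $\mathcal O,\Omega,\Theta$ are universal unless a subscript says otherwise, and a tilde hides logarithms.

| | Stepsizes | Transition time |
|---|---|---|
| Crawshaw and Liu (2026), $d=2$ | all $\eta\ge\eta_0(n,\gamma)$ | $\widetilde{\mathcal O}(n/\gamma+1/\gamma^2)$ |
| Wen et al. (2026), small $\gamma$ | one $\eta$, worst dataset for it | $\Theta_{n,\gamma}((\log\eta)^{\min(n,d)-2})$ |
| Musat and Boumal (2026) | all $\eta\ge\eta_0(\text{dataset})$ | $\mathcal O(n/\gamma^2)$ |
| **Theorem 2.1** | all $\eta\ge H_0(n,\gamma)$, except $N(n,\gamma)$ windows of width $(\log\eta)^{-\kappa}$ | at most $4n/\gamma^2$ |
| **Theorem 3.1** | a window of width $\Omega_T\big((\log\eta)^{-2^{-cn}}\big)$ | more than any fixed $T$ |
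| **Theorem 3.1**, $n=\Theta(\log\log\eta)$ | an octave | $\Omega(\sqrt{\log\eta})$ |

*Table 1: Bounds on the transition time and the stepsizes to which they apply.*

### 1.1 Technical Overview

Write $a_t^i=\langle \mathbf w_t,\mathbf x_i\rangle$ and $K_{ij}=\langle \mathbf x_i,\mathbf x_j\rangle$. Then GD is the recursion
$$a_t^i=\frac\eta n\sum_{s<t}\sum_{j=1}^nK_{ij}\,p(a_s^j).\tag{2}$$
If every weight $p(a_s^j)$ is close to $0$ or $1$, this is the batch perceptron, which stops after $\mathcal O(n/\gamma^2)$ steps. Longer unstable phases come from *near ties*, where $|a_t^i|$ is at most about $\log\eta$. A near tie can keep the loss above $1/(8\eta)$ while its weight is too small to make progress.

**Our Upper Bound.** A near tie says that the sum in (2) cancels to precision about $(\log\eta)/\eta$. We show that a cancellation which persists across a wide window must be a formal identity in the stepsize. We can then substitute stepsize zero into it, which turns the weight of each earlier near tie into $p(0)=1/2$. Near ties therefore remain ties after these weights are reset to $1/2$. With weights that large, a perceptron argument counts them.

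**Our Lower Bound.** Two points can oscillate for a long time if their margins start at $\log\eta$ plus precise constants. For $\eta=\theta H$, the margins in (2) carry a factor $\theta$, which spoils this tuning. We use the first steps of GD as a circuit that computes $1/\theta$ and $\log\theta$ and corrects for it. Newton's method doubles the number of correct digits at the price of $\mathcal O(1)$ data points.

### 1.2 Related Work

**Large Stepsizes for Logistic Regression.** Wu et al. (2023) studied convergence for arbitrary constant stepsizes, and Wu et al. (2024) proved a bound on $\tau$ that is linear in $\eta$. Gong and Li (2026) and Wen et al. (2026) made it polylogarithmic. Tyurin (2025) identified the batch perceptron as the limit $\eta\to\infty$, and Musat and Boumal (2026) made the limit quantitative for each fixed dataset. To our knowledge, none of these works estimates the width of slow windows. Our lower bound borrows the alternating two-point orbit and the idea of a setup sample from Wen et al. (2026). Its clock is a single point that stays misclassified for many steps, as in the lower bounds of Tyurin (2025) and Crawshaw and Liu (2026).

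**Sigmoid Networks and Tame Geometry.** Macintyre and Sontag (1993) used o-minimality to obtain finiteness results for sigmoid networks. Lemma 2.4 is an asymptotic relative of the linear independence of sigmoids, which underlies the identifiability theorems of Sussmann (1992) and Fefferman (1994). The transseries facts we use are due to van den Dries et al. (1997, 2001). Extracting powers from an activation by finite differences (Pinkus, 1999) and evaluating functions by Newton's method (Brent, 1976) are classical.

## 2 Upper Bounding the Window Width

### 2.1 Statement of Results

**Theorem 2.1.** *For all $n\ge1$ and $\gamma\in(0,1]$ there are $N$, $\kappa>0$ and $H_0\ge3$, depending only on $n$ and $\gamma$, such that for every dataset satisfying Assumption 1.1, in any dimension:*

*(a) the slow stepsizes form a union of at most $N$ intervals;*

*(b) every window of slow stepsizes at $H\ge H_0$ has width at most $(\log H)^{-\kappa}$.*

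Part (a) is a direct consequence of o-minimality, and the content is in (b). Together they give, for $H\ge H_0$,
$$\int_{\{\eta\ge H:\ \eta\text{ slow}\}}\frac{d\eta}{\eta}\le N(\log H)^{-\kappa}.$$
Hence a stepsize drawn uniformly from a window at $H$ of width $\rho\le1$ is slow with probability at most $2N(\log H)^{-\kappa}/\rho$. This holds even if the dataset is chosen with knowledge of $H$ and $\rho$. Also, at most $N+1+\log_2H_0$ of the infinitely many stepsizes $1,2,4,\dots$ are slow for any one dataset.

### 2.2 Previous Bottleneck: Avoiding Near Ties vs Counting Them

The comparison with the perceptron takes $\eta$ so large that every nonzero perceptron margin saturates the sigmoid. One could try to make it uniform by discarding the stepsizes at which saturation fails. But a dataset can have $a_1^i=\eta/H$, and this point is unsaturated throughout $H\le\eta\le H\log H$. That approach must therefore discard intervals spanning unboundedly many octaves. To obtain widths tending to zero, we have to bound $\tau$ while near ties are present.

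An ordinary compactness argument as $H\to\infty$ does not suffice either. A step of weight $\eta^{-1/2}$ counts toward $\tau$ but vanishes in the limit. We need a limit that retains every scale, and transseries provide one.

### 2.3 Proof of Theorem 2.1

We begin with the counting argument, which applies the method of Novikoff (1962) twice.

**Lemma 2.1.** *Let $\mathbf x_1,\dots,\mathbf x_n$ satisfy Assumption 1.1. For $0\le t\le T$, let $M_t,Z_t\subseteq[n]$ be disjoint and not both empty, and let $p_t^j\in[0,1]$. Put*
$$\mathbf u_t=\sum_{s<t}\Big(\sum_{j\in M_s}\mathbf x_j+\sum_{j\in Z_s}p_s^j\mathbf x_j\Big),\qquad \mathbf y_t=\sum_{s<t}\Big(\sum_{j\in M_s}\mathbf x_j+\frac12\sum_{j\in Z_s}\mathbf x_j\Big).$$
*Suppose that $\langle \mathbf u_t,\mathbf x_i\rangle\le0$ for $i\in M_t$, and $\langle \mathbf u_t,\mathbf x_i\rangle=\langle \mathbf y_t,\mathbf x_i\rangle=0$ for $i\in Z_t$. Then $T+1\le4n/\gamma^2$.*

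*Proof.* Let $P$ and $W$ be the sums of the coefficients in $\mathbf u_{T+1}$ and $\mathbf y_{T+1}$. Each increment of $\mathbf u_t$ has total weight at most $n$ and nonpositive inner product with $\mathbf u_t$. So $\|\mathbf u_{T+1}\|^2\le nP\le n\|\mathbf u_{T+1}\|/\gamma$, which gives $\|\mathbf u_{T+1}\|\le n/\gamma$.

The increment of $\mathbf y_t-\mathbf u_t$ is $\sum_{j\in Z_t}(\frac12-p_t^j)\mathbf x_j$, which is orthogonal to $\mathbf y_t-\mathbf u_t$. So $\|\mathbf y_{T+1}-\mathbf u_{T+1}\|^2\le\sum_t|Z_t|^2/4\le nW/2$. Therefore
$$\gamma W\le\|\mathbf y_{T+1}\|\le n/\gamma+\sqrt{nW/2},$$
which forces $W\le2n/\gamma^2$. Finally, $W\ge(T+1)/2$. ∎

**Passing to transseries.** Let $T=\lfloor4n/\gamma^2\rfloor$. GD stays in the span of the data, so we may take $d=n$. A stepsize is slow exactly when $F(\mathbf w_t)>1/(8\eta)$ for $t=0,\dots,T$. This is a first-order condition in the real exponential field, so Fact C.1 gives (a).

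The function $\omega$ is also definable. For each rational $r>0$, the set $\{H>1:\omega(H)>(\log H)^{-r}\}$ is therefore either bounded or contains a half-line. If one of these sets is bounded, (b) follows. Suppose for contradiction that each contains a half-line.

We now work in the field $\mathbb T$ of transseries (Fact C.2). Its elements are formal series in monomials such as $e^{X}$, $X^{-1/2}$ and $\log X$, where $X$ exceeds every real number. It satisfies the same first-order statements as the real exponential field. Taking $H=e^X$, we get $X^{-r}<\omega(H)\le1$ for every real $r>0$.

Let $\epsilon$ be half the leading term of $\omega(H)$. Then $0<\epsilon<\omega(H)$, so some dataset in $\mathbb T^n$ satisfying Assumption 1.1 makes every $\eta\in(H,(1+\epsilon)H)$ slow. We fix this dataset.

**Blocks and levels.** Let $\mathfrak F$ be the group of monomials $\mathfrak m$ with $X^{-r}<\mathfrak m<X^r$ for all real $r>0$. It is convex, so its cosets, which we call *classes*, form an ordered group. The *block* $f_{\mathfrak c}$ of a series $f$ is its part in the class $\mathfrak c$. Write
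$$f=f^\uparrow+f^\flat+f^\downarrow$$
for the parts of $f$ above, in, and below $\mathfrak F$. We call $f$ *flat* if $f=f^\flat$. In particular, $\epsilon$ is flat. Let $\bar f\in\mathbb R$ be the coefficient of the monomial $1$ in $f$.

The *level* of a monomial is $\lambda(\mathfrak m)=(\log\mathfrak m)^\uparrow$. The map $\lambda$ is nondecreasing and turns products into sums. It vanishes at $X$ and on $\mathfrak F$, so each class has a level $\lambda(\mathfrak c)$.

**A generic stepsize.** Form a countable list consisting of $X$, all the $K_{ij}$, and the levels of all monomials that occur in some $K_{ij}$. Let $\mathcal A$ be the smallest ring of functions $\mathbb T\to\mathbb T$ that

- contains the identity function and the rational constants,
- contains the constants $e^{-\lambda(\mathfrak c)}f_{\mathfrak c}$, for all $f$ in the list and all classes $\mathfrak c$, and
- is closed under $\phi\mapsto e^\phi$ and $\phi\mapsto p(\phi)$.

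This ring is countable, and each nonzero member has finitely many zeros (Lemma A.1). So there is a real $\alpha\in(0,1)$ such that $\theta=1+\alpha\epsilon$ is not a zero of any nonzero member. Each $\phi\in\mathcal A$ is then determined by its value $\phi(\theta)$. We run GD with the slow stepsize $\eta=\theta H$.

Call a series $f$ *regular* if each of its blocks can be written as
$$f_{\mathfrak c}=e^{\lambda(\mathfrak c)}\phi_{\mathfrak c}(\theta)\qquad\text{with }\phi_{\mathfrak c}\in\mathcal A .$$
The functions $\phi_{\mathfrak c}$ are unique. A regular series is *null* if $\phi_{\mathfrak c}(0)=0$ for all $\mathfrak c$, and *fixed* if every $\phi_{\mathfrak c}$ is constant. The series $\theta$ is null, the members of the list are fixed, and deleting blocks preserves all three properties. By uniqueness,
$$\text{a series that is both null and fixed is zero.}\tag{3}$$
The next two lemmas make the substitution of stepsize zero precise (proofs in Appendix A).

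**Lemma 2.2.** *The regular series form a ring, in which the null series form an ideal. If $a$ is null, then $e^{\pm a^\uparrow}$, $e^{\pm a^\flat}$ and $p(a^\uparrow+a^\flat)$ are regular, and $p(a)-p(a^\uparrow+a^\flat)$ is null. All monomials of $e^{\pm a^\flat}$ and $p(a^\flat)$ have level $0$. Every margin $a_t^i$ is null.*

**Lemma 2.3.** *Let $L_1,\dots,L_k$ be fixed, and let $c_1,\dots,c_k$ be flat and null. If $\sum_lL_le^{c_l}$ is null, then $\sum_l\bar L_l=0$.*

Define the mistakes and the near ties at time $t$ by
$$M_t=\{i:(a_t^i)^\uparrow<-X\},\qquad Z_t=\{i:|(a_t^i)^\uparrow|<X\}.$$
By (3), $(a_t^i)^\uparrow\ne\pm X$. So every other index has $(a_t^i)^\uparrow>X$. We can now prove the key lemma.

**Lemma 2.4.** *For every $i\in Z_t$,*
$$\sum_{s<t}\Big(\sum_{j\in M_s}\bar K_{ij}+\frac12\sum_{j\in Z_s}\bar K_{ij}\Big)=0 .$$

*Proof.* Let $\nu=(s,j)$ range over pairs with $s<t$. Write $K_\nu=K_{ij}$ and $a_\nu=a_s^j$, and put $\beta_\nu=|a_\nu^\uparrow|$ and $\sigma_\nu=\operatorname{sign}(a_\nu^\uparrow)$. Each $\beta_\nu$ is null. Let $L_\nu$ be the part of $K_\nu$ at level $0$. It is fixed, and $\bar L_\nu=\bar K_\nu$. Put
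$$f=\sum_\nu K_\nu\,p(a_\nu),\qquad g=\sum_\nu K_\nu\,p(a_\nu^\uparrow+a_\nu^\flat).$$
Since $|a_t^i|<X$, (2) gives $|f|\le nXe^{-X}$. So all monomials of $f$ have level at most $-X$. By Lemma 2.2, $g-f$ is null. Hence, for $0\le\beta<X$, *the part $g_\beta$ of $g$ at level $-\beta$ is null*.

We compute $g_\beta$ when $\beta$ is null. If $\sigma_\nu=0$, the weight $p(a_\nu^\flat)$ lies at level $0$. Otherwise the geometric series gives
$$p(a_\nu^\uparrow+a_\nu^\flat)=\mathbf 1[\sigma_\nu=-1]+\sigma_\nu\sum_{k\ge1}(-1)^{k-1}e^{-k\beta_\nu}e^{-k\sigma_\nu a_\nu^\flat},$$
and the $k$-th term lies at level $-k\beta_\nu$. In both cases, a monomial $\mathfrak m$ of $K_\nu$ can contribute to $g_\beta$ only if $\lambda(\mathfrak m)=k\beta_\nu-\beta$ for some integer $k\ge0$. The left side is fixed and the right side is null, so both vanish by (3). Thus only $L_\nu$ contributes, and only when $k\beta_\nu=\beta$.

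For $\beta=0$ this gives
$$g_0=\sum_{\sigma_\nu=-1}L_\nu+\sum_{\sigma_\nu=0}\frac{L_\nu}{1+e^{a_\nu^\flat}} .$$
Multiply by the regular series $\prod_{\sigma_\nu=0}(1+e^{a_\nu^\flat})$ and expand. Each $L_\nu$ of the first sum then appears twice as often as each $L_\nu$ of the second. By Lemma 2.3,
$$\sum_{\sigma_\nu=-1}\bar K_\nu+\frac12\sum_{\sigma_\nu=0}\bar K_\nu=0.\tag{4}$$

Now let $\beta$ be one of the finitely many values $\beta_\nu$ in $(0,X)$. The finite sum
$$e^\beta g_\beta=\sum_{(\nu,k):\,k\beta_\nu=\beta}(-1)^{k-1}\sigma_\nu L_\nu\,e^{-k\sigma_\nu a_\nu^\flat}$$
is null. Writing $S(\beta)=\sum_{\beta_\nu=\beta}\sigma_\nu\bar K_\nu$, Lemma 2.3 gives $\sum_{k\ge1}(-1)^{k-1}S(\beta/k)=0$. Induction over these values in increasing order shows that every $S(\beta)$ is zero.

Add $\frac12\sum_\beta S(\beta)$ to (4). The coefficient of $\bar K_\nu$ becomes $\frac12$ if $\beta_\nu<X$. It stays $1$ if $a_\nu^\uparrow<-X$, and stays $0$ if $a_\nu^\uparrow>X$. This is the claim. ∎

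We can now finish the proof of Theorem 2.1. If $(a_t^i)^\uparrow>X$, then $a_t^i-X$ exceeds every real number. The loss of point $i$ is then at most $e^{-a_t^i}<1/(16H)\le1/(8\eta)$. Since $\eta$ is slow, $M_t\cup Z_t$ must be nonempty for each $t\le T$.

On series bounded by a real number, $f\mapsto\bar f$ is a ring homomorphism that preserves weak inequalities. Apply it to the data, to $\mathbf w_*$, and to the weights $p(a_t^i)$. This gives a real dataset satisfying Assumption 1.1. The weights become $1$ on $M_t$ and $0$ outside $M_t\cup Z_t$, so the image of $n\mathbf w_t/\eta$ is a vector $\mathbf u_t$ as in Lemma 2.1.

The inner product of $\mathbf u_t$ with the $i$-th point is the image of $na_t^i/\eta$. This is nonpositive on $M_t$ and zero on $Z_t$. Lemma 2.4 supplies the hypothesis on $\mathbf y_t$. So Lemma 2.1 gives $T+1\le4n/\gamma^2$, contradicting the definition of $T$. ∎

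## 3 Lower Bounding the Window Width

This section shows that a power of $\log H$ is the correct width, and that the power must be exponentially small in $n$.

**Theorem 3.1.** *There are universal constants $c,C>0$ with the following property. Suppose that integers $n\ge C$ and $T\ge1$, and reals $\rho\in(0,1]$ and $H$, satisfy*
$$C(n+T^2)\le\log H\le e^{-CT^2}(2/\rho)^{2^{cn}}.\tag{5}$$
*Then some dataset of $n$ points, satisfying Assumption 1.1 with $\gamma=1/10$, has $\tau(\eta)>T$ for every $\eta\in[H,(1+\rho)H]$.*

Three choices of parameters are of interest.

1. **The exponent.** Fix $n\ge C$ and $\gamma\le1/10$, and let $T=\lfloor4n/\gamma^2\rfloor$. Then $\omega(H)\ge(e^{CT^2}\log H)^{-2^{-cn}}$ for large $H$. The definable function $\log(1/\omega(H))/\log\log H$ is eventually monotone (Fact C.1). By this bound and Theorem 2.1, its limit lies in $[\kappa,2^{-cn}]$. This proves (1).
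2. **Slow octaves.** Take $\gamma=1/10$, $T=400n$ and $\rho=1$. For large $n$, an octave can be slow at $\log H=2^{2^{cn}/2}$. So $H_0$ in Theorem 2.1 is at least triply exponential in $n$.
3. **Long delays across an octave.** For large $H$, take $\rho=1$, $n=\lceil c^{-1}\log_2(2\log H)\rceil$ and $T=\lfloor\sqrt{(\log H)/(2C)}\rfloor$. Even the best stepsize in $[H,2H]$ then has $\tau=\Omega(\sqrt{\log H})=2^{\Omega(n)}$, at constant margin.

The proof combines three lemmas (proofs in Appendix B). The first concerns the map
$$\Phi(q^+,q^-)=\big(q^+-e^{q^+}+\tfrac12e^{q^-},\ q^--e^{q^-}+\tfrac12e^{q^+}\big),$$
which describes two opposing points whose margins are near $\log\eta$. Wen et al. (2026) construct orbits of the same kind by backward iteration.

**Lemma 3.1 (A long oscillation).** *For each $T$ there is $\mathbf q_*=(q_*^+,q_*^-)\in\{10\}\times[-e^{10},0]$ such that the larger coordinate of $\Phi^j(\mathbf q_*)$ lies in $[10,10+j]$ for $0\le j\le T$.*

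A *signal* over functions $s_1,\dots,s_k$ of $\theta\in[1,2]$ is a function of the form
$$\theta\Big(W_0+\sum_{j=1}^kW_j\tanh s_j(\theta)\Big),$$
with real *coefficients* $W_j$. A *circuit* is a list of *units* $s_1,\dots,s_m$, each a signal over the preceding ones. Every signal carries the factor $\theta$, as the margins in (2) do. Short circuits can nevertheless remove it to very high accuracy.

**Lemma 3.2 (Cancelling the stepsize).** *There is a universal $C_1\geq 2$ such that, for every integer $L\ge C_1$, every $\rho\in(0,1]$ and every $0<\delta\le C_1^{-L}$, there are a circuit with at most $C_1L$ units and signals $U,V$ over it with the following properties. All coefficients have size at most $C_1^L\delta^{-3}$, and for $\theta\in[1,1+\rho]$,*
$$|U(\theta)-1|+\big|V(\theta)-\tfrac12\log\theta\big|\le C_1^L\big((\rho/2)^{2^L}+\delta^2\big).$$

**Lemma 3.3 (GD evaluates circuits).** *There is a universal $C_2$ with the following property. Let $T\ge1$, $1\le m\le n/1000-1$ and $\log H\ge C_2(n+T^2)$. Take a circuit with $m$ units and two signals $s_+,s_-$ over it, with all coefficients of size at most $H^{1/4}$. Then some dataset of $n$ points, satisfying Assumption 1.1 with $\gamma=1/10$, has $\tau(\theta H)>T$ for every $\theta\in[1,2]$ at which*
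$$\Big|\,2s_\pm(\theta)-\log\frac{3\theta H}{4n}+q_*^\pm\Big|\le e^{-C_2T^2}.\tag{6}$$

*Proof of Theorem 3.1.* Put $c=1/(4000C_1)$ and take $C$ large. Apply Lemma 3.2 with $L=\lfloor n/(2000C_1)\rfloor$ and $\delta=H^{-1/20}$, and set
$$s_\pm=V+\tfrac12\Big(\log\frac{3H}{4n}-q_*^\pm\Big)U .$$
The circuit has at most $n/2000$ units. By the first inequality in (5), the coefficients have size $\mathcal O(C_1^LH^{3/20}\log H)\le H^{1/4}$. On $[1,1+\rho]$, the left side of (6) is at most
$$\mathcal O(C_1^L\log H)\big((\rho/2)^{2^L}+H^{-1/10}\big)\le(\rho/2)^{2^{L-1}}\log H+H^{-1/20}\le e^{-CT^2}+e^{-CT^2/20}.$$
The last step uses $L-1\ge cn$ and (5). For large $C$ this gives (6), and Lemma 3.3 applies. ∎

The threshold $4n/\gamma^2$ in the definition of a slow stepsize cannot be lowered by more than a constant factor. We record an elementary example for completeness (proof in Appendix B).

**Proposition 3.1.** *For $n\ge3$ and $\gamma\le1/3$, some dataset in $\mathbb R^3$ satisfying Assumption 1.1 has $\tau(\eta)>n/(10240\gamma^2)$ for all sufficiently large $\eta$.*

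## 4 Possible Extension to Explicit Exponents

The main limitation of Theorem 2.1 is that its proof gives no explicit values for $\kappa$ and $H_0$. Theorem 3.1 shows that they must be extreme, so the upper bound describes the limit $\eta\to\infty$ and is not a tuning rule. We conjecture that $\kappa_*\ge2^{-\mathrm{poly}(n,1/\gamma)}$. A proof would have to quantify how well a circuit of given size can approximate the constant $1$.

Our hard datasets also have dimension proportional to $n$. We do not know how $\kappa_*$ behaves when the dimension is fixed and $n$ grows.

## References

- M. Aschenbrenner, L. van den Dries, J. van der Hoeven. Toward a model theory for transseries. *Notre Dame J. Formal Logic*, 2013. arXiv:1112.5237.
- M. Aschenbrenner, L. van den Dries, J. van der Hoeven. *Asymptotic Differential Algebra and Model Theory of Transseries*. Princeton, 2017.
- R. Brent. Fast multiple-precision evaluation of elementary functions. *J. ACM*, 1976.
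- J. Cohen, S. Kaur, Y. Li, Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.
- M. Crawshaw, M. Liu. Tight bounds for logistic regression with large stepsize gradient descent in low dimension. arXiv:2602.12471, 2026.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
- L. van den Dries, A. Macintyre, D. Marker. Logarithmic-exponential power series. *J. London Math. Soc.*, 1997.
- L. van den Dries, A. Macintyre, D. Marker. Logarithmic-exponential series. *Ann. Pure Appl. Logic*, 2001.
- C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 1994.
- X. Gong, A. Li. Improved convergence of large stepsize gradient descent for logistic regression. arXiv:2610.06675, 2026.
- A. Macintyre, E. Sontag. Finiteness results for sigmoidal "neural" networks. *STOC*, 1993.
- A.-A. Musat, N. Boumal. Gradient descent reaches arbitrary accuracy in a fixed number of large steps on multiclass logistic regression. arXiv:2610.26748, 2026.
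- B. H. Neumann. On ordered division rings. *Trans. AMS*, 1949.
- A. Novikoff. On convergence proofs on perceptrons. *Symp. Mathematical Theory of Automata*, 1962.
- A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 1999.
- H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 1992.
- A. Tyurin. From logistic regression to the perceptron algorithm: exploring gradient descent with large step sizes. *AAAI*, 2025. arXiv:2412.08424.
- H. Wen, K. Wen, J. Teng. Tight transition time bounds for separable logistic regression at the edge of stability. arXiv:2610.01459, 2026.
- A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS*, 1996.
- J. Wu, V. Braverman, J. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. *NeurIPS*, 2023.
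- J. Wu, P. Bartlett, M. Telgarsky, B. Yu. Large stepsize gradient descent for logistic loss: non-monotonicity of the loss improves optimization efficiency. *COLT*, 2024.

## A Deferred Proofs from Section 2

**Lemma A.1.** *A nonzero $\phi\in\mathcal A$ has finitely many zeros in $\mathbb T$.*

*Proof.* Write $\phi$ as an expression in $+,\times,\exp,p$, and treat its finitely many constants as parameters. For real parameters the expression is analytic on $\mathbb R$. By Fact C.1, its zero set is a union of at most $k$ intervals or points, with $k$ independent of the parameters. So for all real parameters it either vanishes identically or has at most $k$ zeros. This statement is first-order, so it holds in $\mathbb T$. ∎

**Proof of Lemma 2.2.** *Ring operations.* The classes occurring in a series form a reverse well-ordered set. By Fact C.3, the sum $(fg)_{\mathfrak c}=\sum_{\mathfrak c'\mathfrak c''=\mathfrak c}f_{\mathfrak c'}g_{\mathfrak c''}$ is finite. Levels add and $\mathcal A$ is a ring, so the first claim follows.

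By Fact C.3 again, if $z=z^\downarrow$ then each class occurs in only finitely many powers of $z$. Therefore:

$(\ast)$ if $z=z^\downarrow$ is regular (or null), then so is $\sum_{k\ge1}r_kz^k$ for any rationals $r_k$.

The series supported on any given subgroup of monomials form a field, by factoring out the leading term and using the geometric series. This applies to the flat series and to the series at level $0$.

*Exponentials.* Let $a$ be null, with $a^\flat=\phi(\theta)$. Split $a^\flat=a_++r+a_-$ into its parts on monomials $>1$, $=1$ and $<1$. Then
$$e^{a^\flat}=e^{a_+}\cdot e^r\sum_{k\ge0}a_-^k/k!$$
is a monomial of level $0$ times a flat series. So it is a single block at level $0$, and it is regular with function $e^\phi$. It follows that $p(a^\flat)$ also lies at level $0$. Next, $e^{a^\uparrow}$ is a monomial of level $a^\uparrow$, so it is regular with function $1$. The same statements hold for $-a$.

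*Sigmoids.* Put $b=a^\uparrow+a^\flat$, so that $e^b$ and $e^{-b}$ are regular single blocks. There are three cases.

- If $e^b$ is flat, its level $a^\uparrow$ is $0$. Then $p(b)=p(\phi)(\theta)$ is flat and regular.
- If the class of $e^b$ is below $\mathfrak F$, then $p(b)=\sum_{k\ge0}(-e^b)^k$ is regular by $(\ast)$.
- If it is above $\mathfrak F$, use $p(b)=1-p(-b)$ and the previous case.

Let $q=p(b)\in(0,1)$ and $E=e^{-a^\downarrow}-1$. By $(\ast)$, $E=E^\downarrow$ is null. Also $qE=(qE)^\downarrow$, so $(1+qE)^{-1}$ is regular. Hence
$$p(a)-p(b)=\frac{q(1-q)E}{1+qE}$$
is null. In particular, $p(a)$ is regular.

*Margins.* We have $a_0^i=0$. If all earlier margins are null, then (2) writes $a_t^i$ as $\theta$ times the regular series $\frac Hn\sum_{s<t}\sum_jK_{ij}p(a_s^j)$. Here $H=e^X$ is regular with function $1$. So $a_t^i$ is null. ∎

**Proof of Lemma 2.3.** As shown above, $e^{c_l}$ is a single block at level $0$, in some class $\mathfrak c_l$. Its function takes the value $e^0=1$ at $0$. The block of $\sum_lL_le^{c_l}$ in a class $\mathfrak c$ is $\sum_l(L_l)_{\mathfrak c/\mathfrak c_l}e^{c_l}$. Evaluate its function at $0$. Since the $L_l$ are fixed and the sum is null, we get
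$$\sum_l(L_l)_{\mathfrak c/\mathfrak c_l}=0 .$$
The coefficient of the monomial $1$ in this identity is $\sum_{l:\,\mathfrak c_l=\mathfrak c}\bar L_l$. Summing over $\mathfrak c$ proves the lemma. ∎

## B Deferred Proofs from Section 3

**Proof of Lemma 3.1.** If we swap the coordinates after each step, the orbit satisfies
$$u_{j+1}=v_j-e^{v_j}+\tfrac12e^{u_j},\qquad v_{j+1}=u_j-e^{u_j}+\tfrac12e^{v_j}.$$
Fix $u_0=10$ and let $v_0$ vary in $[-e^{10},0]$. Since $u-e^u\le-1$, every $v_j$ is nonpositive. Put $d_j=u_{j+1}-u_j$, a continuous function of $v_0$. We construct nested compact intervals $I_j$ that $d_j$ maps onto $[0,1]$.

The function $d_0$ is negative at $v_0=-e^{10}$ and exceeds $1$ at $v_0=0$, which gives $I_0$. On $I_j$ we have $u_j\ge10$, and
$$d_{j+1}=e^{u_j}\big(\tfrac12e^{d_j}-1\big)-d_j+\tfrac12e^{v_j}-e^{v_{j+1}} .$$
This is negative where $d_j=0$ and exceeds $1$ where $d_j=1$, which gives $I_{j+1}$. Any $v_0\in I_T$ has the required property. ∎

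**Proof of Lemma 3.2.**

*Step 1: Simulating programs.* Consider programs that start from the value $\theta$. Each instruction forms, from earlier values, one of
$$\alpha y_1+\alpha'y_2\ \ (|\alpha|,|\alpha'|=\mathcal O(1)),\qquad\theta\tanh y,\qquad\theta y,\qquad\theta y_1y_2y_3 .$$
The value $\theta$ is a signal. When the inputs are signals, the first instruction needs no new unit, and the second needs the unit $y$. For the other two we use that, for bounded $y$,
$$\frac{\tanh\delta y}{\delta}=y+\mathcal O(\delta^2),\qquad\frac{2\tanh\delta y-\tanh2\delta y}{2\delta^3}=y^3+\mathcal O(\delta^2),$$
together with $24y_1y_2y_3=\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'(y_1+\sigma y_2+\sigma'y_3)^3$.

Each instruction is $\mathcal O(1)$-Lipschitz on bounded inputs. So a program with $\mathcal O(L)$ instructions and values of size $\mathcal O(1)$ is simulated by $\mathcal O(L)$ units, with coefficients of size $e^{\mathcal O(L)}\delta^{-3}$ and error $e^{\mathcal O(L)}\delta^2$. The assumption on $\delta$ keeps this error below $1$, so the simulated values also stay bounded. It remains to give the program. Put $\varepsilon=(\rho/2)^{2^L}$.

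*Step 2: The reciprocal.* There is a fixed polynomial $Q$ with $|\theta^2Q(\theta)-1|\le(\theta-1)/20$ on $[1,2]$. To obtain it, approximate the derivative of $\theta^{-2}$ uniformly and integrate from $1$. Compute $v=\theta Q(\theta)$ with $\mathcal O(1)$ instructions. Then repeat $L$ times
$$r=\theta v,\qquad r'=\theta\cdot\theta\cdot v\cdot v=r^2,\qquad v_{\rm new}=\theta\cdot v\cdot v\cdot(4r-3r').$$
We have $1-\theta v_{\rm new}=(1-r)^2(3r^2+2r+1)$. While $|1-r|\le1/20$, each round therefore replaces $10|1-\theta v|$ by at most its square. This quantity starts at most $\rho/2$, so at the end $U=\theta v$ satisfies $|U-1|\le\varepsilon$.

*Step 3: The logarithm.* With the final $v$, the quantities $1$, $1/\theta$, $y_1y_2$ and $\tanh y$ are available up to error $\mathcal O(\varepsilon)$, as
$$U,\qquad v,\qquad\theta vy_1y_2=Uy_1y_2,\qquad\theta\cdot v\cdot v\cdot(\theta\tanh y)=U^2\tanh y .$$
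So $\mathcal O(1)$ instructions evaluate, up to error $\mathcal O(\varepsilon)$, the map
$$\Psi(y)=y-\frac{1+\theta}{4\theta}\big((1+\theta)\tanh y+1-\theta\big).$$
At $y_*=\frac12\log\theta$ we have $\tanh y_*=\frac{\theta-1}{\theta+1}$, so $\Psi(y_*)=y_*$ and $\Psi'(y_*)=0$. Since $|\Psi''|\le2$, we get $|\Psi(y)-y_*|\le|y-y_*|^2$. As $0\le y_*\le\rho/2$, $L$ exact iterations from $y=0$ have error at most $\varepsilon$.

The inexact evaluations add an error of $e^{\mathcal O(L)}\varepsilon$. This is below $1$ for $L\ge C_1$, so all values stay bounded. Let $V$ be the result, and apply Step 1 to the whole program. ∎

**Proof of Lemma 3.3.** We take $C_2$ large throughout.

*Step 1: Constructing the dataset.* For $i\in[m]\cup\{+,-\}$, let $W_{i0}$ and $W_{ij}$ be the coefficients of $s_i$. Choose vectors $\boldsymbol\xi_0,\dots,\boldsymbol\xi_m,\boldsymbol\xi_+,\boldsymbol\xi_-$ of squared norm $H^{-1/2}$, with $\langle\boldsymbol\xi_+,\boldsymbol\xi_-\rangle=0$ and
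$$\langle\boldsymbol\xi_0,\boldsymbol\xi_i\rangle=\frac{32nW_{i0}}H,\qquad\langle\boldsymbol\xi_j,\boldsymbol\xi_i\rangle=-\frac{32nW_{ij}}H\quad\text{for each unit }j\text{ preceding }i .$$
They exist because this Gram matrix is diagonally dominant.

Let $\mathbf e,\mathbf e_0,\dots,\mathbf e_{m+1},\mathbf f,\mathbf g,\mathbf h$ be orthonormal and orthogonal to all the $\boldsymbol\xi$'s. Put $\mathbf v_i=\mathbf e+\mathbf e_i-\mathbf e_{i-1}$ and $k=n-2m-3$. The dataset consists of the following vectors, each divided by $4$:

- the *unit pairs* $\mathbf v_i\pm\boldsymbol\xi_i$, for $i\in[m]$;
- the *oscillating pair* $\mathbf z_\pm=\mathbf v_{m+1}\pm3\mathbf f+\boldsymbol\xi_\pm$;
- the *clock* $\mathbf g-\mathbf e$;
- $k$ copies of a *setup point* $\mathbf y$.

For $1\le t\le m+1$, define the intended trajectory
$$\mathbf u_t^*=\tfrac k2\mathbf h+\mathbf e+\mathbf e_{t-1}+\big(t-m+\tfrac12\big)\mathbf g+\boldsymbol\xi_0-\sum_{1\le j<t}\tanh(s_j(\theta))\,\boldsymbol\xi_j .$$
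The vector $\mathbf u_1^*$ does not depend on $\theta$. We choose $\mathbf y$ so that the $n$ listed vectors sum to $2\mathbf u_1^*$. Explicitly,
$$k(\mathbf y-\mathbf h)=(1-2m)\mathbf e+(2-2m)\mathbf g+4\mathbf e_0-2\mathbf e_{m+1}+2\boldsymbol\xi_0-\boldsymbol\xi_+-\boldsymbol\xi_-,$$
so $\|\mathbf y-\mathbf h\|\le(4m+4)/k\le1/200$.

Every listed vector has norm at most $4$, and has inner product at least $1-\sqrt6/200$ with $\mathbf h+\mathbf e+2\mathbf g$. The margin is therefore at least $(1-\sqrt6/200)/(4\sqrt6)>1/10$.

Put $\eta=\theta H$, $\Lambda=\eta/(16n)$ and $\mathbf u_t=4n\mathbf w_t/\eta$. The data point $\mathbf x/4$ has margin $\Lambda\langle \mathbf u_t,\mathbf x\rangle$ at time $t$, and GD becomes
$$\mathbf u_{t+1}=\mathbf u_t+\sum_{\mathbf x}p(\Lambda\langle \mathbf u_t,\mathbf x\rangle)\,\mathbf x,\tag{7}$$
where the sum runs over the listed vectors. All weights equal $\frac12$ at time $0$, so $\mathbf u_1=\mathbf u_1^*$.

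*Step 2: Evaluating the circuit.* For $1\le t\le m+1$,
$$\langle \mathbf u_t^*,\mathbf v_i\rangle=1+\mathbf 1[i=t-1]-\mathbf 1[i=t],\qquad\langle \mathbf u_t^*,\mathbf g-\mathbf e\rangle=t-m-\tfrac12,\qquad\langle \mathbf u_t^*,\mathbf y\rangle\ge1 .$$
Also $|\langle \mathbf u_t^*,\boldsymbol\xi_i\rangle|\le nH^{-1/2}\le\frac12$ for all $i$.

Let $t\le m$. At $\mathbf u_t^*$, the $t$-th pair has margins $\pm\Lambda\langle \mathbf u_t^*,\boldsymbol\xi_t\rangle=\pm2s_t$. It contributes exactly $\mathbf v_t-\tanh(s_t)\boldsymbol\xi_t$ to (7). The weight of the clock is within $e^{-\Lambda/2}$ of $1$, and all other weights are at most $e^{-\Lambda/2}$. So (7) sends $\mathbf u_t^*$ to within $4ne^{-\Lambda/2}$ of $\mathbf u_{t+1}^*$.

The map (7) has Lipschitz constant at most $1+4n\Lambda\le H$. Since $n\le\log H$, we obtain
$$\|\mathbf u_t-\mathbf u_t^*\|\le4nH^me^{-\Lambda/2}\le H^{-2}\qquad(1\le t\le m+1).$$
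In particular, the clock has nonpositive margin for $0\le t\le m$. At these times $F(\mathbf w_t)\ge(\log2)/n>1/(8\eta)$.

*Step 3: The oscillation.* At $\mathbf u_{m+1}^*$, the points $\mathbf z_\pm$ have margins $2s_\pm$, and every other listed vector has $\langle \mathbf u_{m+1}^*,\mathbf x\rangle\ge\frac12$. Define
$$q_j^\pm=\log(12\Lambda)-\Lambda\langle \mathbf u_{m+1+j},\mathbf z_\pm\rangle,\qquad\Delta_j=\|\mathbf q_j-\Phi^j(\mathbf q_*)\|_\infty .$$
Since $12\Lambda=3\theta H/(4n)$, (6) gives $\Delta_0\le e^{-C_2T^2}+H^{-1}$. We show by induction on $j\le T$ that
$$\Delta_j\le1\qquad\text{and}\qquad\|\mathbf u_{m+1+j}-\mathbf u_{m+1}^*\|\le(j+1)H^{-1/2}.$$

Assume both bounds up to $j$. Then $q_j^\pm\le T+11$ by Lemma 3.1, so the weights of $\mathbf z_\pm$ are
$$\frac{e^{q_j^\pm}}{12\Lambda}\big(1+\mathcal O(e^T/\Lambda)\big).$$
All other weights are at most $e^{-\Lambda/4}$. The next step thus has norm $\mathcal O(e^T/\Lambda)\le H^{-1/2}$, which gives the second bound.

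Since $\|\mathbf z_\pm\|^2=12+H^{-1/2}$ and $\langle \mathbf z_+,\mathbf z_-\rangle=-6$, we also get
$$\mathbf q_{j+1}=\Phi(\mathbf q_j)+\mathcal O(e^{2T}H^{-1/2}).$$
The map $\Phi$ is $\mathcal O(e^T)$-Lipschitz where both coordinates are at most $T+11$. Unrolling gives $\Delta_{j+1}\le e^{\mathcal O(T^2)}(\Delta_0+H^{-1/2})\le1$, which completes the induction.

At each time $m+1+j$ with $j\le T$, one of $q_j^\pm$ is therefore at least $9$. The corresponding weight is at least $1/(12\Lambda)$. Since $\log(1+e^{-a})\ge p(a)$, the loss is at least $1/(12\Lambda n)=4/(3\eta)$. Hence $\tau>m+1+T$. ∎

**Proof of Proposition 3.1.** Let $k=\lfloor(n-1)/2\rfloor\ge n/4$. Take $k$ copies each of $(\gamma,\gamma,\frac12)$ and $(\gamma,\gamma,-\frac14)$, and one or two copies of $\mathbf z=(\gamma,-2\gamma,0)$. Put $\mathbf u_t=n\mathbf w_t/\eta$. Let $P_t\le2kt$ be the total weight given to the first two groups before time $t$, and let $Q_t\le2t$ be the total weight given to the copies of $\mathbf z$.

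For $t\le t_0=\lfloor1/(256\gamma^2)\rfloor$, the first two coordinates contribute at most $\gamma^2|2P_t-Q_t|\le k/64$ in absolute value to the inner product of $\mathbf u_t$ with either group. The third coordinate of $\mathbf u_1$ is $k/8$.

Let $\eta\to\infty$. Suppose the third coordinate at a time $t\le t_0$ tends to an odd multiple of $k/8$. It then contributes at least $k/32-o(1)$ in absolute value, so exactly one group is misclassified. That group's weights tend to $1$ and the other's tend to $0$. The coordinate changes by $k/2+o(1)$ or $-k/4+o(1)$, so it again tends to an odd multiple of $k/8$.

For large $\eta$, all points are correctly classified at time $\tau$. So $\tau>t_0$, and $P_\tau\ge k(t_0+1)-o(1)>k/(256\gamma^2)$. Finally, $0<\langle \mathbf u_\tau,\mathbf z\rangle=\gamma^2(5Q_\tau-P_\tau)$ gives $10\tau>P_\tau$, and the claim follows. ∎

## C Auxiliary Facts

A set or function is *definable* if it is described by a first-order formula over $(\mathbb R,+,\times,<,\exp)$ with real parameters.

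**Fact C.1** (Wilkie, 1996; van den Dries, 1998, Chapter 3). *For each definable family of subsets of $\mathbb R$ there is $N$ such that every member is a union of at most $N$ intervals or points. A definable function on a half-line $(a,\infty)$ is eventually monotone.*

**Fact C.2** (van den Dries et al., 1997, 2001; see also Aschenbrenner et al., 2013, Section 1.2, and 2017, Appendix A). *The ordered exponential field $\mathbb T$ of logarithmic-exponential transseries has the following properties.*

1. *It is an elementary extension of the real exponential field. That is, a first-order statement with real parameters holds in $\mathbb T$ if and only if it holds in $\mathbb R$.*
2. *Its elements are formal real combinations of monomials from an ordered abelian group, with countable and reverse well-ordered support. Sums and products are computed formally, and the sign of a series is that of its leading coefficient.*
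3. *It is a directed union of Hahn fields. In particular, it contains every subseries of each of its elements. It also contains $\sum_kr_kz^k$ for real $r_k$ whenever all monomials of $z$ are below $1$, and for such $z$ we have $e^z=\sum_kz^k/k!$.*
4. *The monomials are exactly the elements $e^f$ such that all monomials of $f$ exceed $1$. They include $X^r$ for real $r$, where $X$ exceeds every real number.*

**Fact C.3** (Neumann, 1949). *Let $S,S'$ be reverse well-ordered subsets of an ordered abelian group, written multiplicatively. Each group element has finitely many representations $ss'$ with $s\in S$ and $s'\in S'$. If all elements of $S$ are below $1$, then each group element lies in only finitely many of the product sets $S^k$.*
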